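# Covering a Graph by Vertex-Disjoint Paths in One Pass: The Optimal Ratio Is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum-weight path cover problem when the edges of an $n$-vertex graph are read once, in an arbitrary order, and few of them can be stored. The graph may be directed or undirected. It has no loops or parallel edges, but anti-parallel edges are allowed.

First, we give a deterministic algorithm with performance ratio $\frac12-\varepsilon$. For fixed $\varepsilon>0$ it uses $O(n)$ words of memory and linear time. Breaking the cycles in the output of known one-pass matching algorithms gives only $\frac13-\varepsilon$ for undirected graphs and $\frac14-\varepsilon$ for directed graphs. Our ratio also holds for the symmetric and asymmetric maximum traveling salesman problems.

Second, we deduce from a theorem of Assadi, Jiang and Xiang that no one-pass covering algorithm with $O(n\operatorname{polylog} n)$ bits of memory has a constant ratio above $\frac12$.

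Finally, we show that for equal weights and a uniformly random edge order, the plain greedy algorithm has expected ratio at least $\frac12$ on directed graphs. Its worst-case ratio is $\frac13$.

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with positive integer edge weights $w$. There are no loops or parallel edges, but a directed graph may contain both $(u,v)$ and $(v,u)$. We identify a *cover* of $G$ with its edge set. It is thus a set $F\subseteq E$ such that every component of $(V,F)$ is a path, directed if $G$ is directed. The largest weight $w(F)$ of a cover is denoted by $\beta(G)$.

If components may also be (directed) cycles, we call the edge set a *packing*. The largest weight of a packing is denoted by $\nu(G)$, so $\beta(G)\le\nu(G)$.

Moran, Newman and Wolfstahl [14] analyze a greedy covering algorithm, their Algorithm A. It sorts the edges by decreasing weight and takes each edge that fits. They prove the ratio $\frac12$ for undirected graphs (see also [9]), and remark that no sorting is needed when all weights are equal. We ask how far this remark extends: *can the ratio $\frac12$ be kept without sorting, reading each edge once, for arbitrary weights and for directed graphs?*

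For directed graphs there is a difficulty even with equal weights. The report [14] states that Algorithm A adapts to directed graphs without anti-parallel edges, although the abstract of the journal version claims only the undirected case. The direct adaptation does not have ratio $\frac12$. Consider the unit-weight edges
$$(a,b),\ (b,c),\ (c,a),\ (a,x),\ (y,b),\ (b,z),\ (s,c),$$
in this order. Greedy takes only the first two, while the last five form a cover. With anti-parallel edges its worst-case ratio is $\frac13$ [9].

When the whole graph is available, ratios $\frac45$ and $\frac7{10}$ are known for the symmetric and asymmetric maximum traveling salesman problems [7, 15]. Our question belongs to the *semi-streaming* model, in which memory is limited to $O(n\operatorname{polylog}n)$ bits. Behnezhad et al. [4] use greedy covers of unweighted undirected graphs in sublinear algorithms. For weighted undirected graphs, Alipour, Farokhnejad and Mömke [1] obtain tours with ratio about $\frac7{12}$ in the semi-streaming model, and Alipour and Nowzari [2] obtain covers and tours with ratio $\frac23-\varepsilon$. Both algorithms make $\operatorname{poly}(1/\varepsilon)$ passes.

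The best one-pass bounds known to us come from matching algorithms. A packing of weight $(\frac12-\varepsilon)\nu(G)$ can be found by the algorithm of Paz and Schwartzman [16] for directed graphs, and by that of Huang and Sellier [12] for undirected graphs. Deleting the lightest edge of each cycle gives the weighted entries below. The other earlier entries are those of greedy.

| One pass, arbitrary order | Earlier | This paper |
|---|---|---|
| Undirected, equal weights | $1/2$ | unchanged |
| Undirected, arbitrary weights | $1/3-\varepsilon$ | $1/2-\varepsilon$ |
| Directed, equal weights | $1/3$ | $1/2-\varepsilon$ |
| Directed, arbitrary weights | $1/4-\varepsilon$ | $1/2-\varepsilon$ |

Directed covers are the common independent sets of three matroids. Garg, Jordan and Svensson [10] obtain the one-pass ratio $\frac12-\varepsilon$ for two matroids, and conjecture $\frac13-\varepsilon$ for three. Our result shows that for covers, the matroid which forbids cycles costs essentially nothing.

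Section 2 presents the main algorithm, for directed graphs. Section 3 applies it to undirected graphs and to tours. Section 4 shows that the constant $\frac12$ is optimal for covers. Section 5 treats greedy in random order. All our guarantees hold relative to $\nu(G)$, and therefore also relative to $\beta(G)$.

The main algorithm borrows from earlier work on matchings. Vertex potentials and the backward reading of stored edges come from [16], and bounded queues come from Ghaffari and Wajc [11]. Raising potentials in small steps resembles the treatment of $b$-matchings by Levin and Wajc [13]. Our admission test resembles the edge-degree constraints of Bernstein and Stein [5]. The new point is that small steps make cycles almost free to avoid, and that the weight they leave unaccounted for can be recovered by one matching computation on the stored edges.

## 2. A One-Pass $(\frac12-\varepsilon)$-Approximation Algorithm for Covering Directed Graphs

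Each vertex $v$ has two *ports*, $v^+$ and $v^-$. An edge $(u,v)$ uses the ports $u^+$ and $v^-$. A set of edges is a packing exactly when no two of its members share a port. Packings are therefore the matchings of a bipartite graph on the ports.

Let $k\ge2$ be an integer. Informally, the algorithm admits an edge unless the admitted edges that compete with it are, together, about $k^2$ times as heavy. After the pass, it computes a cover from the stored edges that have little competition. It then extends this cover by reading the stored edges backwards.

An edge that would close a cycle is compared with the most recently chosen edge of that cycle. If it is more than $k$ times as heavy, we can afford to sacrifice the earlier choice. Otherwise we can afford to refuse it.

**Algorithm D**

**Input:** A vertex set $V$, an integer $k\ge 2$, and the weighted edges of a directed graph $G$, in any order.

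**Output:** A cover $F$ of $G$.

**Method:**

1. **Initialize:** Put $b=\lceil 2k^2\ln k\rceil$. Give each port $p$ the *load* $L(p)=0$, and give each vertex an empty queue.

2. **Scan:** When an edge $e=(u,v)$ arrives, *admit* it if
$$L(u^+)+L(v^-)\le (k^2-1)\,w(e).$$
In that case, add $w(e)$ to both loads and append $e$ to the queue of $u$. If this queue now has more than $b$ edges, *evict* its oldest edge. Evictions do not change loads.

3. **Reduce:** Let $S$ be the set of edges in the queues after the pass. Using the final loads, define the *reduced weight* of an edge $e=(u,v)$ by
$$r(e)=(k^2-1)\,w(e)-L(u^+)-L(v^-).$$
Put $S^+=\{e\in S: r(e)>0\}$.

4. **Match:** Find a packing $X\subseteq S^+$ whose reduced weight is at least $1-\frac1k$ times the maximum. Delete an edge of least reduced weight from each cycle of $X$, and call the result $Q$.

5. **Extend:** Start with $M=Y=\emptyset$, and insert the edges of $Q$ into $M$ one at a time. Then examine the edges $e=(u,v)$ of $S$ in reverse order of arrival.
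   - If a port of $e$ is used by $M$, pass over $e$.
   - Otherwise, if $M$ has no path from $v$ to $u$, insert $e$ into $M$.
   - Otherwise, call $e$ a *closing edge*, and let $\pi(e)$ be the most recently inserted edge of that path. If $w(e)\le k\,w(\pi(e))$, *refuse* $e$. If not, insert $e$ into $M$ and add $\pi(e)$ to $Y$. The edge $\pi(e)$ remains in $M$.

6. **Output:** $F=M\setminus Y$.

For Step 4 we use the theorem of Duan and Pettie [6]: in a weighted graph with $m$ edges, a matching of at least $1-\delta$ times the maximum weight can be found deterministically in $O(m\delta^{-1}\log\delta^{-1})$ time. A word has $O(\log(nkW))$ bits, where $W$ is the largest weight, and an arithmetic operation on words takes constant time.

**Theorem 1:** *For every directed graph $G$ without loops or parallel edges, and every order of its edges, Algorithm D produces a cover $F$ with*
$$w(F)\ \ge\ \tfrac12\left(1-\tfrac1k\right)^2\nu(G)\ \ge\ \left(\tfrac12-\tfrac1k\right)\beta(G).$$
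*During the pass it uses $O(nk^2\log k)$ words and constant time per edge. After the pass it uses $O(nk^3\log k)$ time and space.*

Taking $k=\lceil1/\varepsilon\rceil$ gives the ratio $\frac12-\varepsilon$, for any $0<\varepsilon<\frac12$.

**Proof:** An edge enters $M$ only when both of its ports are free, so $M$ is a packing. Since $Q$ is acyclic, each cycle of $M$ is completed by a closing edge $e$. That cycle contains $\pi(e)\in Y$. Hence $F$ is a cover.

We establish the ratio in four parts and then turn to the complexity. From now on, $L$ denotes the final loads unless stated otherwise. The formula of Step 3 defines $r(e)$ for every $e\in E$.

*(i) The stored edges.* Let $H$ be the set of all admitted edges, including the evicted ones. Then
$$\sum_{v\in V}L(v^+)=\sum_{v\in V}L(v^-)=w(H). \tag{1}$$
For $e\in S$, let $N(e)$ consist of $e$ and those edges of $S$ that arrived before $e$ and share a port with it. The admission test gives
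$$w(N(e))\le k^2w(e). \tag{2}$$

We claim also that
$$r(e)<0\ \text{ for all } e\in E\setminus S,\qquad\text{and}\qquad w(S)\ge\left(1-\tfrac1{k^2}\right)w(H). \tag{3}$$

If $e$ was not admitted, then $r(e)<0$, since loads never decrease.

Suppose that $e=(u,v)$ was evicted, and let $\lambda$ be the load of $u^+$ just after $e$ was admitted. At least $b$ further edges leaving $u$ were admitted later. By the admission test, each multiplied the load of $u^+$ by at least
$$1+\frac1{k^2-1}=\frac{1}{1-k^{-2}}\ge \exp(k^{-2}).$$
Thus $L(u^+)\ge\lambda\exp(b/k^2)\ge k^2\lambda$. Since $\lambda\ge w(e)$, we get $r(e)<0$.

Now take $e$ to be the last edge evicted from the queue of $u$. Edges leave a queue in order of arrival, so $\lambda$ is the total weight evicted from this queue. That weight is therefore at most $L(u^+)/k^2$. Summing over $u$ and using (1) completes the proof of (3).

*(ii) An upper bound on the optimum.* Let $O$ be a packing of weight $\nu(G)$. It uses each port at most once. By (1) and (3),
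$$(k^2-1)\,\nu(G)=r(O)+\sum_{(u,v)\in O}\bigl(L(u^+)+L(v^-)\bigr)\le r(O\cap S^+)+2w(H).$$
Every cycle of $X$ has at least two edges, and $O\cap S^+$ is a candidate in Step 4. Hence
$$r(Q)\ge\tfrac12\,r(X)\ge\tfrac12\left(1-\tfrac1k\right)r(O\cap S^+).$$
Also $w(S)\ge(1-\frac1k)w(H)$, by (3). Together these inequalities give
$$w(S)+r(Q)\ \ge\ \tfrac12\left(1-\tfrac1k\right)(k^2-1)\,\nu(G). \tag{4}$$

*(iii) The weight of $M$.* Let $R$ be the set of refused edges. Consider an edge $e\in S\setminus R$ that uses no port used by $Q$. Either $e$ was inserted, or it was passed over because of an edge $g\in M\setminus Q$. In the second case $g$ was examined before $e$, so it arrived after $e$. In both cases $e\in N(g)$ for some $g\in M\setminus Q$. By (2), all such edges together weigh at most $k^2w(M\setminus Q)$.

The edges of $S$ that do use a port used by $Q$ have total weight at most
$$\sum_{(u,v)\in Q}\bigl(L(u^+)+L(v^-)\bigr)=(k^2-1)\,w(Q)-r(Q).$$
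Adding these two bounds and $w(R)$, we obtain
$$w(S)+r(Q)\ \le\ k^2w(M)+w(R). \tag{5}$$

*(iv) The cost of the cycles.* We first show that $\pi$ is injective. Let $e=(u,v)$ be a closing edge. When it is examined, $u^+$ and $v^-$ are free, so the path $P$ from $v$ to $u$ is a whole component of $M$. This path has at least one edge, because $u\ne v$.

No edge ever leaves $M$, and $\pi(e)$ is the last inserted edge of $P$. Therefore $P$ is exactly the component that contained $\pi(e)$ just after its insertion. So $\pi(e)$ determines $P$, and $P$ determines $u$ and $v$. As there are no parallel edges, it determines $e$.

Let $Z$ be the set of closing edges that were inserted, so that $Y=\pi(Z)$. An edge of $Z$ lies on a cycle of $M$ from the moment of its insertion. It is therefore not in the image of $\pi$. It follows that $Y$, $\pi(R)$ and $Z$ are pairwise disjoint subsets of $M$. In particular,
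$$w(Z)+w(\pi(R))\le w(F).$$
The rule for closing edges, with the injectivity of $\pi$, gives $w(Y)\le w(Z)/k$ and $w(R)\le k\,w(\pi(R))$. Consequently,
$$\begin{aligned}
k^2w(M)+w(R)&=k^2w(F)+k^2w(Y)+w(R)\\
&\le k^2w(F)+k\bigl(w(Z)+w(\pi(R))\bigr)\\
&\le k(k+1)\,w(F).
\end{aligned} \tag{6}$$

Combining (4), (5) and (6), we find that
$$w(F)\ \ge\ \frac12\left(1-\frac1k\right)\frac{k^2-1}{k(k+1)}\,\nu(G)=\frac12\left(1-\frac1k\right)^2\nu(G).$$

*Complexity.* During the pass we store $2n$ loads, each at most $nW$, and $O(nb)$ edges. Besides the queues, we keep one doubly linked list of all stored edges in order of arrival. Each admission and eviction takes constant time.

An edge of $S^+$ leaving $u$ has weight greater than $L(u^+)/(k^2-1)$. All such edges together weigh at most $L(u^+)$. Hence $|S^+|<nk^2$, and Step 4 takes $O(nk^3\log k)$ time and space.

In Step 5 we record which ports are used. At both ends of each path of $M$ we also record the opposite end and the most recently inserted edge. Each edge of $S$ is then handled in constant time, so this step takes $O(nb)$ time. ∎

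Neither the small steps nor Step 4 can simply be dropped. Consider the unit-weight edges $(a,b)$ and $(b,a)$, followed by $(x,a),(a,y),(x',b),(b,y')$. The algorithm of [16], run on the ports, stores only the first two. Its stored edges thus contain no cover heavier than $\frac14\beta(G)$.

For Step 4, consider two edges with a common tail, of weights $k^2-1$ and $1$, arriving in this order. Algorithm D stores both, and the backward reading alone would choose the lighter one.

## 3. Covering Undirected Graphs and Finding Heavy Tours

In the maximum traveling salesman problem, the input is a complete directed or undirected graph on $n\ge3$ vertices with nonnegative integer weights. The goal is a Hamiltonian cycle of maximum weight.

**Theorem 2:** *For every fixed $\varepsilon>0$, each of the following problems has a deterministic one-pass $(\frac12-\varepsilon)$-approximation algorithm that uses $O(n)$ words and $O(n+|E|)$ time:*

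*(a) maximum-weight path cover in simple undirected graphs, where the guarantee holds relative to $\nu(G)$;*

*(b) the symmetric and the asymmetric maximum traveling salesman problems.*

**Proof:** (a) When $\{u,v\}$ arrives, give both $(u,v)$ and $(v,u)$ to Algorithm D, each with the weight of $\{u,v\}$. Call the resulting directed graph $G'$. Orienting the paths and cycles of a packing of $G$ gives a packing of $G'$, so $\nu(G')\ge\nu(G)$. The output consists of vertex-disjoint directed paths. Forgetting their directions gives a cover of $G$ of the same weight.

(b) Ignore the edges of weight zero, and let $G$ be the remaining graph. The positive edges of an optimal tour form a packing of $G$. Theorem 1 or part (a) therefore gives a cover with at least $\frac12-\varepsilon$ times the optimal tour weight. Join its paths cyclically, in any order. The joining edges exist and have nonnegative weights, so they need not have been stored. ∎

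## 4. Optimality of the Ratio

We rely on the following theorem of Assadi, Jiang and Xiang [3, Theorem 1]. *For no constant $\rho>\frac12$ is there a one-pass algorithm with $O(n\operatorname{polylog}n)$ bits of memory that finds a $\rho$-approximate maximum matching with constant probability. This holds even for bipartite graphs.*

**Theorem 3:** *For no constant $\rho>\frac12$ is there a one-pass algorithm with $O(n\operatorname{polylog}n)$ bits of memory that, for every edge order, finds a cover of weight at least $\rho\,\beta(G)$ with constant probability. This holds for unit weights, both on directed acyclic graphs and on undirected bipartite graphs.*

**Proof:** Let $B$ be a bipartite graph with given sides, and let $\mu$ be the size of its maximum matching. Direct every edge from the left side to the right side. The resulting graph is acyclic, and its covers are exactly the matchings of $B$. This proves the directed case.

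For the undirected case, fix an integer $t$ with $\rho(1-\frac1{2t})>\frac12$. Replace each vertex of $B$ by $t$ copies. When an edge of $B$ arrives, produce all $t^2$ edges between the copies of its ends. Call the resulting graph $G$. Since $K_{t,t}$ has a Hamiltonian path, $\beta(G)\ge(2t-1)\mu$.

Any cover $F$ of $G$ projects to a bipartite multigraph on the vertices of $B$, with $|F|$ edges and maximum degree at most $2t$. By König's edge-coloring theorem, this multigraph has a matching of size at least $|F|/(2t)$. If $|F|\ge\rho\,\beta(G)$, this size is at least $\rho(1-\frac1{2t})\mu$.

The multigraph has $O(n)$ edges, so its maximum matching can be computed within the memory bound. This contradicts the quoted theorem. ∎

## 5. A $\frac12$-Approximation Algorithm for Equal Weights in Random Order

We return to Algorithm A with its sorting step removed. The example in Section 1 shows that it can fall below $\frac12$ on a directed graph. When the weights are equal, a random order restores this ratio in expectation, with no loss of $\varepsilon$.

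**Algorithm A′**

**Input:** The edges of a directed graph $G$ with unit weights.

**Output:** A cover $F$ of $G$.

**Method:** Start with $F=\emptyset$. When an edge $e$ arrives, add it to $F$ if $F\cup\{e\}$ is a cover.

**Theorem 4:** *Let $G$ be a directed graph with unit weights and without loops or parallel edges. If the edges arrive in uniformly random order, then Algorithm A′ satisfies $\mathbb E\,|F|\ge\frac12\nu(G)$. It uses $O(n)$ words and constant time per edge.*

**Proof:** For a cover $F$, let $A(F)$ be the set of edges $e\notin F$ for which $F\cup\{e\}$ is a cover. Let $\mu(F)$ be the largest size of a packing contained in $A(F)$. Then $\mu(\emptyset)=\nu(G)$.

An edge that does not fit when it arrives never fits later. So no edge of $A(F)$ has yet arrived, and, given the history, the next edge added is uniformly distributed on $A(F)$.

Suppose that $A(F)\neq\emptyset$, and fix a packing $O\subseteq A(F)$ of size $\mu(F)$. An edge $e\in A(F)$ goes from the last vertex of a path $P$ of $F$ to the first vertex of a different path $P'$. Either path may be a single vertex. Let $c(e)$ be the ordered pair consisting of the last vertex of $P'$ and the first vertex of $P$. This pair determines $P$ and $P'$, so $c$ is injective.

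Adding $e$ removes from $A(F)$ only the edges that use a port of $e$, and possibly $c(e)$. At most two edges of $O$ use a port of $e$, and exactly one does if $e\in O$. Thus
$$\mu(F)-\mu(F\cup\{e\})\le 2-\mathbf 1[e\in O]+\mathbf 1[c(e)\in O].$$
As $e$ ranges over $A(F)$, the first indicator sums to $|O|$. The second sums to at most $|O|$, since $c$ is injective. So $\mu$ decreases by at most $2$ on average.

We now show, by induction on $|A(F)|$, that the expected number of edges still to be added is at least $\mu(F)/2$. This is clear when $A(F)=\emptyset$. Otherwise the expectation is at least
$$1+\tfrac12\,\mathbb E\,\mu(F\cup\{e\})\ \ge\ 1+\tfrac12\bigl(\mu(F)-2\bigr)=\tfrac12\mu(F).$$
Taking $F=\emptyset$ proves the ratio.

For the implementation, we record the used ports and the two ends of each path, as in Step 5 of Algorithm D. ∎

Relative to $\nu(G)$, no algorithm can do better, since a directed cycle of length two with unit weights has $\nu=2\beta$.

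## 6. Summary

For one-pass semi-streaming algorithms and weights of polylogarithmic bit length, the supremum of the constant ratios achievable for maximum-weight path cover is exactly $\frac12$. It is the same for directed and undirected graphs, and for equal and arbitrary weights. It is approached by a deterministic linear-time algorithm.

Two questions remain. Can the memory used during the pass be reduced from $O(n\varepsilon^{-2}\log\varepsilon^{-1})$ words to $O(n\varepsilon^{-1}\log\varepsilon^{-1})$, as for matchings [11]? And since Algorithm A uses only the order of the weights, is there a randomized algorithm with this property whose ratio on weighted directed graphs is $\frac12$?
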